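# Critical Exponents for the Inertia of Viscosity Splitting Methods in Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how large the inertial parameters $\alpha_n$ of the viscosity forward–backward method for accretive operators may be, compared with the viscosity parameters $\beta_n$, when nothing is assumed about the iterates. We suppose that the forward step is nonexpansive, that $\beta_n$ decreases regularly, and that either there is no relaxation or the relaxation and the step size are constant. We prove strong convergence if $\alpha_n=O(\sqrt{\beta_n})$ in every uniformly smooth space, if $\alpha_n=o(\beta_n^{1/q-1/2})$ in $q$-uniformly smooth spaces with $1<q<2$, and if $\alpha_n^2\log(1/\beta_n)\to0$ in $2$-uniformly smooth spaces. The exponents $1/2$ and $1/q-1/2$ are optimal over these classes of spaces: for every smaller exponent, the unrelaxed method has an unbounded orbit in a uniformly convex space of the class. The optimality of the logarithmic condition is left open.

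**Keywords:** uniformly smooth Banach spaces; accretive operators; inertial method; viscosity splitting method; critical exponent

**MSC:** 47H06; 47H09; 47J25; 46B20

## 1. Introduction

Let $E$ be a real Banach space of dimension at least two, with dual $E^*$ and normalized duality mapping
$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
Given $A:E\to E$ and an $m$-accretive operator $B:E\to2^E$, we look for a point of $\Omega=(A+B)^{-1}(0)$.

In 2012, López et al. [1] proved strong convergence of a Halpern-type forward–backward method for this problem in uniformly convex and $q$-uniformly smooth spaces. In Hilbert spaces, such methods are often combined with inertia. Alvarez and Attouch [2] showed in 2001 that
$$x_{n+1}=(I+r_nB)^{-1}\big(x_n+\alpha_n(x_n-x_{n-1})\big)$$
converges weakly to a zero of $B$, if one exists, when $\inf r_n>0$ and $\{\alpha_n\}$ is nonnegative and nondecreasing with $\sup\alpha_n<1/3$. Conditions of this kind, which involve only the parameters, are also known for forward–backward and Krasnosel'skiĭ–Mann iterations [3,4]. Their proofs use the Hilbert norm.

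In 2019, Pan and Wang [5] introduced the following method in uniformly convex and uniformly smooth spaces, where $f$ is a contraction and $J_r^B=(I+rB)^{-1}$:
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=\delta_nw_n+(1-\delta_n)J^B_{r_n}(w_n-r_nAw_n),\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n.\end{cases}\tag{1}$$
Their convergence theorem assumes $\sum_n\alpha_n\|x_n-x_{n-1}\|<\infty$, and they name the optimal choice of $\alpha_n$ as an unsolved problem. Related Halpern-type methods in Banach spaces appear in [6,7]. To our knowledge, the existing results in this setting either assume that the inertial term is summable or $o(\beta_n)$, or enforce this by reducing $\alpha_n$ during the computation. Inertia then enters the proof as an error. If only boundedness of the iterates is known, these conditions ask for $\sum_n\alpha_n<\infty$ or $\alpha_n=o(\beta_n)$.

In this paper we ask how much inertia can be prescribed in advance. Let $\rho_E$ be the modulus of smoothness of $E$, and put
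$$\sigma(\alpha,\beta)=\sum_{1\le k\le\beta^{-1/2}}k\,\rho_E(\alpha/k).$$
Under the assumptions on $A,\beta_n,r_n,\delta_n$ listed in Theorem 1, we prove that (1) converges strongly whenever $\alpha_n\to0$ and $\sigma(\alpha_n,\beta_n)\to0$. Uniform convexity is not needed. Theorem 2 gives matching counterexamples with $\delta_n=0$.

| Class of spaces | Sufficient condition | Optimality over the class |
|---|---|---|
| uniformly smooth | $\alpha_n=O(\beta_n^{1/2})$ | the exponent is optimal |
| $q$-uniformly smooth, $1<q<2$ | $\alpha_n=o(\beta_n^{1/q-1/2})$ | the exponent is optimal |
| $2$-uniformly smooth | $\alpha_n=o\big((\log(1/\beta_n))^{-1/2}\big)$ | open |

In particular, the theorem of Alvarez and Attouch has no analogue for (1) over all uniformly convex and uniformly smooth spaces. Even inertia that tends to zero like a power of $n$ can make the iterates unbounded.

The exponent has a simple explanation. If the steps have size $\sqrt{\beta_n}$, then inertia costs about $\rho_E(\alpha_n\sqrt{\beta_n})$ per step, while viscosity gains about $\beta_n$. The main difficulty is to show that inertia does not destroy this bound on the steps. For this we estimate all the distances $\|y_m-y_n\|$ together. Two-index estimates go back to Crandall and Liggett [8] and Kobayashi [9]. They were developed for forward–backward sequences in [10] and for Krasnosel'skiĭ–Mann iterations in [11,12]. Our comparison with a concave function follows an idea of Ishii and Lions [13]. The new points are a two-index inequality that survives extrapolation, and the construction in Section 4.

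## 2. Preliminaries

The modulus of smoothness of $E$ is
$$\rho_E(t)=\sup\Big\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\Big\}.$$
It is convex and nondecreasing, and $0\le\rho_E(t)\le t$. The space is *uniformly smooth* if $\rho_E(t)=o(t)$ as $t\to0$, and *$q$-uniformly smooth* if $\rho_E(t)\le ct^q$ for some $c$. In a uniformly smooth space, $J$ is single-valued and uniformly continuous on bounded sets. We write $j(x)=J(x)/\|x\|$ for $x\ne0$ and $j(0)=0$. For real $t$, we write $t^\pm=\max\{\pm t,0\}$.

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+r(u-v)\|$ for all $u\in Bx$, $v\in By$ and $r>0$. In a smooth space this means $\langle u-v,j(x-y)\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for one, and then for every, $r>0$. Put $T_r=J_r^B(I-rA)$.

Our assumption on $A$ is that $I-RA$ is nonexpansive for some $R>0$. Then $T_r$ is nonexpansive for $0<r\le R$. In a $2$-uniformly smooth space one has $\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+k\|y\|^2$ for some $k$ [14]. There the assumption holds for every $\alpha$-inverse strongly accretive $A$, with the bound $R=2\alpha/k$ used in [5]. In $q$-uniformly smooth spaces it holds for operators that are inverse strongly accretive of order $q$ [1].

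We need four known lemmas.

**Lemma 1** ([15]). *There is an absolute constant $C_0\ge1$ such that $\rho_E(\lambda t)\le C_0\lambda^2\rho_E(t)$ for all $\lambda\ge1$ and $t\ge0$.*

**Lemma 2** ([1]). *We have $\operatorname{Fix}(T_r)=\Omega$, and $\|x-T_sx\|\le2\|x-T_rx\|$ for $0<s\le r$.*

**Lemma 3** ([16]). *Let $E$ be uniformly smooth, let $T:E\to E$ be nonexpansive with a fixed point, and let $f:E\to E$ be a contraction. Let $Q$ be the sunny nonexpansive retraction onto $\operatorname{Fix}(T)$. As $t\to0$, the solution of $z_t=tf(z_t)+(1-t)Tz_t$ converges strongly to the unique point $z=Q(f(z))$.*

We use its standard consequence: if $\{u_n\}$ is bounded and $u_n-Tu_n\to0$, then
$$\limsup_{n\to\infty}\langle f(z)-z,J(u_n-z)\rangle\le0.\tag{2}$$
Indeed, pairing $z_t-u_n$ with $J(z_t-u_n)$ gives $t\langle f(z_t)-z_t,J(u_n-z_t)\rangle\le\|u_n-Tu_n\|\|u_n-z_t\|$. Let $n\to\infty$ and then $t\to0$.

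**Lemma 4** ([17,18]). *Let $1<q\le2$ and $1/q+1/s=1$.*

(a) *The inequality $\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+2c^q\|y\|^q$ holds in a Banach space if and only if $\|x+y\|^s+\|x-y\|^s\ge2\|x\|^s+2c^{-s}\|y\|^s$ holds in its dual.*

(b) *In $\ell_q$ one has $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(q-1)\|y\|^2$.*

(c) *An $\ell_q$-sum of uniformly convex spaces with a common modulus of convexity is uniformly convex.*

For $\varphi\in E^*$ with $\|\varphi\|\le1$, define
$$\Delta_\varphi(b)=\|b\|-\langle b,\varphi\rangle\ge0.$$
Also put $\Theta(d,t)=2d\rho_E(t/d)$ for $d>0$, and $\Theta(0,t)=2t$. The function $\Theta$ is positively homogeneous, nonincreasing in $d$ and nondecreasing in $t$. By Lemma 1, $\Theta(d,\lambda t)\le C_0\lambda^2\Theta(d,t)$ for $\lambda\ge1$.

**Lemma 5.** *Let $E$ be uniformly smooth, $b,e\in E$, $\|\varphi\|\le1$ and $0<\eta\le1$. Then*
$$\|b+e\|\le\|b\|+\langle e,j(b)\rangle+\Theta(\|b\|,\|e\|),\tag{3}$$
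$$|\langle e,j(b)-\varphi\rangle|\le\eta\Delta_\varphi(b)+\Theta(\|b\|,\|e\|/\eta),\tag{4}$$
$$\Delta_\varphi(b+e)\le(1+\eta)\Delta_\varphi(b)+2\Theta(\|b\|,\|e\|/\eta).\tag{5}$$

**Proof.** We have $\|b+e\|+\|b-e\|\le2\|b\|+\Theta(\|b\|,\|e\|)$ and $\|b-e\|\ge\|b\|-\langle e,j(b)\rangle$. This gives (3), and hence
$$0\le\Delta_\varphi(b+e)\le\Delta_\varphi(b)+\langle e,j(b)-\varphi\rangle+\Theta(\|b\|,\|e\|).$$
Replacing $e$ by $\pm e/\eta$ gives (4). Inserting (4) into the last display gives (5). $\square$

**Lemma 6.** *Let $E$ be uniformly smooth, $B$ be $m$-accretive and $I-RA$ be nonexpansive. For $w,w'\in E$, $r,r'\in(0,R)$ and $\delta\in[0,1)$, put*
$$F=\frac{w-T_rw}{r},\quad F'=\frac{w'-T_{r'}w'}{r'},\quad y=w-(1-\delta)rF,\quad y'=w'-(1-\delta)r'F'.$$
*If $\delta=0$ or $r=r'$, then $\varphi=j(y-y')$ satisfies*
$$R\langle F'-F,\varphi\rangle\le\Delta_\varphi(w-w').\tag{6}$$

**Proof.** Let $\delta=0$. Since $F-Aw\in By$ and $F'-Aw'\in By'$, we have $\langle F'-F,\varphi\rangle\le\langle Aw'-Aw,\varphi\rangle$. Now (6) follows from $\langle w-w'-R(Aw-Aw'),\varphi\rangle\le\|w-w'\|$.

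Let $r=r'$, and put $h=(1-\delta)r$. The convex function $g(t)=\|w-w'-t(F-F')\|$ has the subgradient $s_t=\langle F'-F,j(w-w'-t(F-F'))\rangle$. Inequality (6) is equivalent to $g(h)+(R-h)s_h\le g(0)$. By convexity and the first case,
$$g(h)+(r-h)s_h+(R-r)s_h\le g(r)+(R-r)s_r\le g(0).\qquad\square$$

## 3. Main Results

**Theorem 1.** *Let $E$ be a uniformly smooth Banach space. Let $A:E\to E$ be such that $I-RA$ is nonexpansive for some $R>0$, let $B$ be $m$-accretive, and assume that $\Omega\ne\emptyset$. Let $f:E\to E$ be a contraction with coefficient $\ell\in[0,1)$. For $x_0,x_1\in E$, define $\{x_n\}$ by (1), where $\alpha_n\in[0,1)$ and $\beta_n\in(0,1)$. Assume that:*

(i) *$\alpha_n\to0$ and $\sigma(\alpha_n,\beta_n)\to0$;*

(ii) *$\{\beta_n\}$ is nonincreasing, $\beta_n\to0$, and $\sup_n(1/\beta_{n+1}-1/\beta_n)<\infty$;*

(iii) *$0<\inf_nr_n\le\sup_nr_n<R$;*

(iv) *either $\delta_n\equiv0$, or $\delta_n\equiv\delta\in[0,1)$ and $\{r_n\}$ is constant.*

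*Then $\{x_n\}$ converges strongly to $z=Q(f(z))$, where $Q$ is the sunny nonexpansive retraction of $E$ onto $\Omega$. Moreover,*
$$\|x_{n+1}-x_n\|+\|x_n-T_{r_n}x_n\|=O(\sqrt{\beta_n}).$$

**Proof.** Below, $C$ denotes positive constants that do not depend on the indices.

*Step 1. A change of time.* Condition (ii) gives $\sum\beta_n=\infty$ and $\beta_{n+1}/\beta_n\to1$. Put $\bar\alpha_n=\sup_{m\ge n}\alpha_m$. Since $\sigma(\alpha_m,\beta_n)\le\sigma(\alpha_m,\beta_m)$ for $m\ge n$, we have
$$\sigma(\bar\alpha_n,\beta_n)\to0,\qquad\rho_E(\bar\alpha_n\sqrt{\beta_n})\le8\beta_n\sigma(\bar\alpha_n,\beta_n)=o(\beta_n).\tag{7}$$

Let $d_n=\|y_n-z\|$ and $D_n=\max\{D_0,d_1,\dots,d_n\}$, where
$$D_0=1+\|x_0-z\|+\|x_1-z\|+\|f(z)-z\|/(1-\ell).$$
By induction, $\|x_{n+1}-z\|\le D_n$. Put
$$e_n=x_{n+1}-y_n=\beta_n(f(x_n)-y_n),\qquad\varepsilon_n=(1+\alpha_n)e_{n-1}-\alpha_ne_{n-2}.$$
For $n\ge3$,
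$$w_n=y_{n-1}+\alpha_n(y_{n-1}-y_{n-2})+\varepsilon_n,\qquad\|e_n\|+\|\varepsilon_n\|\le C\beta_nD_n.\tag{8}$$

Write $y_n=w_n-h_nF_n$, where $h_n=(1-\delta_n)r_n$ and $F_n=(w_n-T_{r_n}w_n)/r_n$. Set $k_1=h_1$ and, for $n\ge2$,
$$k_n=h_n+\alpha_nk_{n-1},\quad t_n=k_1+\dots+k_n,\quad V_n=\frac{y_n-y_{n-1}}{k_n},\quad\nu_n=\frac{\alpha_nk_{n-1}}{h_n}.$$
Then (8) becomes
$$-F_n=(1+\nu_n)V_n-\nu_nV_{n-1}-\varepsilon_n/h_n.\tag{9}$$
Choose $\sup h_n<R_0<R_1<R_2<R$, and let $h_*=\inf h_n>0$. Since $\alpha_n\to0$, for large $n$ we have $h_*\le k_n\le R_0$ and $\nu_n\le C\alpha_n$. The numbers $\lambda_n=R_1/k_n-1$ then lie in a fixed interval $[\lambda_*,\lambda^*]\subset(0,\infty)$.

*Step 2. A two-index inequality.* Fix $\eta\in(0,1]$ and $\kappa>0$ such that
$$(1+\eta)R_2\le R,\qquad\eta R_2\le\lambda_*,\qquad\kappa(2\lambda^*+1)\le R_2-R_1.$$
For $m\ge n$, define
$$d_{m,n}=\|y_m-y_n\|,\qquad P_{m,n}=\langle V_m-V_n,j(y_m-y_n)\rangle,\qquad G_{m,n}=d_{m,n}+\kappa P_{m,n}^+.$$
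For an array $u$ and $m>n$, put
$$(\mathcal Lu)_{m,n}=\lambda_m(u_{m-1,n}-u_{m,n})+\lambda_n(u_{m,n-1}-u_{m,n})+(u_{m-1,n-1}-u_{m,n}).$$

Let $N_0$ be large, and write $\bar\alpha=\bar\alpha_{N_0}$. Suppose that $\|V_i\|\le S$ and $\|\varepsilon_i\|\le\bar\varepsilon$ for $N_0\le i\le N$. We claim that, for $N_0<n<m\le N$,
$$(\mathcal LG)_{m,n}\ge-C_1\Pi_{m,n},\qquad\Pi_{m,n}=\Theta\big((d_{m,n}-2RS)^+,\bar\alpha S\big)+\bar\varepsilon,\tag{10}$$
where $C_1$ is independent of $N_0,N,S$ and $\bar\varepsilon$.

Let $\varphi=j(y_m-y_n)$. Denote by $\Delta_1,\Delta_2,\Delta_3$ the values of $\Delta_\varphi$ at $y_{m-1}-y_n$, $y_m-y_{n-1}$ and $y_{m-1}-y_{n-1}$, respectively. These three vectors have norm at least $(d_{m,n}-2RS)^+$. By definition,
$$\begin{aligned}d_{m-1,n}-d_{m,n}&=\Delta_1-k_m\langle V_m,\varphi\rangle,\\ d_{m,n-1}-d_{m,n}&=\Delta_2+k_n\langle V_n,\varphi\rangle,\\ d_{m-1,n-1}-d_{m,n}&=\Delta_3-k_m\langle V_m,\varphi\rangle+k_n\langle V_n,\varphi\rangle.\end{aligned}$$
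Therefore
$$(\mathcal Ld)_{m,n}=-R_1P_{m,n}+\lambda_m\Delta_1+\lambda_n\Delta_2+\Delta_3.\tag{11}$$

From (9),
$$\langle F_n-F_m,\varphi\rangle\ge(1+\nu_m+\nu_n)P_{m,n}-\nu_m\langle V_{m-1}-V_n,\varphi\rangle-\nu_n\langle V_m-V_{n-1},\varphi\rangle-C\bar\varepsilon.$$
Apply (4) with $b=y_{m-1}-y_n$, $e=\nu_m(V_{m-1}-V_n)$, and then with $b=y_m-y_{n-1}$, $e=\nu_n(V_m-V_{n-1})$. This gives
$$\begin{aligned}\nu_m\langle V_{m-1}-V_n,\varphi\rangle&\le\nu_mP_{m-1,n}^++\eta\Delta_1+C\Pi_{m,n},\\ \nu_n\langle V_m-V_{n-1},\varphi\rangle&\le\nu_nP_{m,n-1}^++\eta\Delta_2+C\Pi_{m,n}.\end{aligned}$$
By (5), (8) and the fact that $\Delta_\varphi$ is $2$-Lipschitz,
$$\Delta_\varphi(w_m-w_n)\le(1+\eta)\Delta_3+C\Pi_{m,n}.$$
Insert these estimates into (6), which applies by (iv), and multiply by $R_2/R$. The resulting upper bound is nonnegative, so
$$R_2P_{m,n}^+\le\lambda_*(\Delta_1+\Delta_2)+\Delta_3+C\bar\alpha(P_{m-1,n}^++P_{m,n-1}^+)+C\Pi_{m,n}.$$
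Together with (11), this yields
$$(\mathcal Ld)_{m,n}\ge(R_2-R_1)P_{m,n}^+-C\bar\alpha(P_{m-1,n}^++P_{m,n-1}^+)-C\Pi_{m,n}.$$
On the other hand,
$$(\mathcal LP^+)_{m,n}\ge\lambda_*(P_{m-1,n}^++P_{m,n-1}^+)-(2\lambda^*+1)P_{m,n}^+.$$
For large $N_0$ we have $C\bar\alpha\le\kappa\lambda_*$, and (10) follows.

*Step 3. The size of the steps.* We prove that
$$\|V_n\|\le C\sqrt{\beta_n}\,D_n.\tag{12}$$
Let $\Lambda\ge1$ bound the differences in (ii). For large $N$, put
$$N_0=N-\lfloor1/(2\Lambda\beta_N)\rfloor,\qquad L=\lfloor\beta_{N_0}^{-1/2}\rfloor,\qquad U=t_N-t_{N_0}.$$
By (ii), $N_0\ge N/2-C$ and $\beta_{N_0}\le2\beta_N$. Also,
$$(8\beta_N)^{-1/2}\le L\le\beta_N^{-1/2},\qquad1/U\le C\beta_N.$$
Define
$$M_N=\max_{2\le n\le N}\frac{\|V_n\|}{\sqrt{\beta_n}D_n},\quad S=M_N\sqrt{2\beta_N}D_N,\quad\bar\varepsilon=C\beta_ND_N,\quad H=2D_N+2\kappa S.$$
Then Step 2 applies, and $G_{m,n}\le H$ for $N_0\le n\le m\le N$.

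Let $C_2=2\kappa+2R$ and $C_3=2(C_1+R_1)/(\lambda_*h_*^2)$. Put
$$\chi(\tau)=C_3\Big[S\,\Theta\big((\tau/4-C_2)^+,\bar\alpha\big)+\bar\varepsilon+\frac HU\Big],\qquad\psi(\tau)=\int_0^L\min\{\tau,u\}\chi(u)\,du.$$
The function $\chi$ is positive and nonincreasing. The function $\psi$ is concave, with $\psi''=-\chi$ on $(0,L)$. We compare $G$ with
$$\Phi_{m,n}=\psi(\tau)+\Big(\frac S4+\frac HL\Big)\tau+\frac HU(t_N-t_n),\qquad\tau=t_m-t_n.$$
Clearly $G_{m,n}\le\Phi_{m,n}$ if $m=n$, if $n=N_0$, or if $\tau\ge L$.

Suppose that $G-\Phi$ has a positive maximum over $N_0\le n\le m\le N$, attained at $(m,n)$. Then $N_0<n<m$ and $\tau<L$, and $(\mathcal L\Phi)_{m,n}\ge(\mathcal LG)_{m,n}$. Moreover $G_{m,n}>S\tau/4$, so $d_{m,n}-2RS\ge S(\tau/4-C_2)$. Hence (10) gives
$$(\mathcal L\Phi)_{m,n}\ge-C_1\big[S\,\Theta\big((\tau/4-C_2)^+,\bar\alpha\big)+\bar\varepsilon\big].\tag{13}$$
However, $\mathcal L(t_m-t_n)=0$ and $\mathcal L(t_N-t_n)=R_1$. The function $\psi$ lies below its tangent at $\tau$, and
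$$\psi(\tau-k_m)\le\psi(\tau)-k_m\psi'(\tau)-\tfrac12k_m^2\chi(\tau).$$
Thus $(\mathcal L\Phi)_{m,n}\le-\tfrac12\lambda_*h_*^2\chi(\tau)+R_1H/U$. By the choice of $C_3$, this contradicts (13). So $G\le\Phi$.

Take $(m,n)=(N,N-1)$ and divide by $k_N$ to obtain
$$\|V_N\|\le\int_0^L\chi(u)\,du+\frac S4+\frac HL+\frac HU.$$
Since $\Theta$ is nonincreasing in its first variable,
$$\int_0^L\Theta\big((u/4-C_2)^+,\bar\alpha\big)\,du\le C\big(\bar\alpha+\sigma(\bar\alpha,\beta_{N_0})\big),$$
which tends to zero by (7). Consequently, for all large $N$,
$$\|V_N\|\le S/2+C\sqrt{\beta_N}D_N=(M_N/\sqrt2+C)\sqrt{\beta_N}D_N.$$
If $M_N>M_{N-1}$, then the maximum defining $M_N$ is attained at $N$, so $M_N\le M_N/\sqrt2+C$. Therefore $M_N\le\max\{M_{N-1},4C\}$ for large $N$. This proves (12).

*Step 4. The distance to $z$.* Put
$$j_n=j(y_n-z),\qquad p_n=\langle V_n,j_n\rangle^+,\qquad\Gamma_n=d_n+2R\bar\alpha_{n+1}p_n.$$
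By (8) and (12),
$$|\Gamma_n-d_n|+|d_n-d_{n-1}|+\|x_n-y_n\|\le C\sqrt{\beta_n}D_n.\tag{14}$$
Fix $\mu\in(0,1)$, and consider large $n$ with $d_{n-1}\ge\mu D_n$. Then $d_n\ge\mu D_n/2$. In this step, the constants and the $o(\cdot)$ terms may depend on $\mu$.

Lemma 6 with $w'=z$ and $r'=r_n$ gives
$$R\langle-F_n,j_n\rangle\le\Delta_{j_n}(w_n-z)=\|w_n-z\|-d_n+h_n\langle-F_n,j_n\rangle.$$
The middle term is nonnegative. Considering both signs of $\langle-F_n,j_n\rangle$, we get
$$d_n+(R-R_0)\langle-F_n,j_n\rangle^+\le\|w_n-z\|.\tag{15}$$
By (3), (8) and (12),
$$\|w_n-z\|\le d_{n-1}+R\bar\alpha_np_{n-1}+\langle\varepsilon_n,j_{n-1}\rangle+CD_n\big(\rho_E(\bar\alpha_n\sqrt{\beta_n})+\rho_E(\beta_n)\big).\tag{16}$$

Next, (3) gives $\Delta_{j_n}(y_{n-1}-z)\le\Theta(d_n,\|y_n-y_{n-1}\|)$. Hence (4), with $\eta=1$, gives $|\langle V_{n-1},j_n-j_{n-1}\rangle|\le CD_n\rho_E(\sqrt{\beta_n})$. Pairing (9) with $j_n$, we obtain
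$$p_n\le\langle-F_n,j_n\rangle^++\nu_np_{n-1}+CD_n\big(\bar\alpha_n\rho_E(\sqrt{\beta_n})+\beta_n\big).\tag{17}$$
For large $n$ we have $2R\bar\alpha_{n+1}\le R-R_0$ and $\nu_n\le1/2$. By Lemma 1 and (7), $\bar\alpha_n^2\rho_E(\sqrt{\beta_n})=o(\beta_n)$. Also $\rho_E(\beta_n)=o(\beta_n)$. Multiplying (17) by $2R\bar\alpha_{n+1}$ and using (15) and (16), we find
$$\Gamma_n\le\Gamma_{n-1}+\langle\varepsilon_n,j_{n-1}\rangle+o(\beta_n)D_n.$$
Finally, $\|\varepsilon_n-e_{n-1}\|=o(\beta_n)D_n$. The definition of $e_{n-1}$ and (14) now show that, whenever $d_{n-1}\ge\mu D_n$,
$$\Gamma_n\le\Gamma_{n-1}+\beta_{n-1}\big[-(1-\ell)d_{n-1}+\langle f(z)-z,j_{n-1}\rangle+o(1)D_n\big].\tag{18}$$

*Step 5. Boundedness and convergence.* Suppose that $D_n\to\infty$. Then there are arbitrarily large $n$ for which $\Gamma_n$ exceeds all earlier $\Gamma_i$. For large such $n$ we have $\Gamma_n\ge D_n$, so $d_{n-1}\ge D_n/2$ by (14). Then (18), with $\mu=1/2$, gives $\Gamma_n<\Gamma_{n-1}$, a contradiction. Hence $D=\sup D_n<\infty$.

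By (8), (9) and (12), the quantities $\|x_{n+1}-x_n\|$, $\|w_n-x_n\|$ and $\|F_n\|$ are $O(\sqrt{\beta_n})$. This proves the stated rate. With $r_*=\inf r_n$, Lemma 2 gives $w_n-T_{r_*}w_n\to0$, and hence $y_n-T_{r_*}y_n\to0$. So (2) holds with $u_n=y_n$.

Fix $\mu\in(0,1)$. For all large $n$, (2), (14) and (18) give the following alternative:

- if $d_{n-1}\ge\mu D$, then $\Gamma_n\le\Gamma_{n-1}-\tfrac12(1-\ell)\mu D\beta_{n-1}$;
- if $d_{n-1}<\mu D$, then $\Gamma_n\le2\mu D$.

Since $\sum\beta_n=\infty$, the second case occurs for arbitrarily large $n$. After it occurs, $\Gamma_n$ stays at most $2\mu D$. As $\mu$ is arbitrary, $y_n\to z$, and so $x_n\to z$ by (14). $\square$

**Corollary 1.** *In Theorem 1, condition* (i) *holds in each of the following cases:*

(a) *$\alpha_n=O(\sqrt{\beta_n})$;*

(b) *$E$ is $q$-uniformly smooth, $1<q<2$, and $\alpha_n=o(\beta_n^{1/q-1/2})$;*

(c) *$E$ is $2$-uniformly smooth and $\alpha_n^2\log(1/\beta_n)\to0$.*

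**Proof.** Convexity gives $k\rho_E(\alpha/k)\le\rho_E(\alpha)$. Hence $\sigma(\alpha,\beta)\le\rho_E(\alpha)/\sqrt\beta$, and (a) follows from $\rho_E(\alpha)=o(\alpha)$. If $\rho_E(t)\le ct^q$, then $\sigma(\alpha,\beta)\le c\alpha^q\sum_{k\le\beta^{-1/2}}k^{1-q}$. The sum is $O(\beta^{q/2-1})$ for $q<2$ and $O(1+\log(1/\beta))$ for $q=2$. $\square$

No monotonicity of $\{\alpha_n\}$ is required. The results therefore apply to adaptive and restarted choices that respect these bounds.

## 4. Sharpness and Applications

We now show that the exponents in Corollary 1(a) and (b) cannot be lowered, even for the inertial proximal point method with anchor $0$. The auxiliary notation of Section 3 is no longer in force.

**Theorem 2.** *Let $1<q<2$, $0<b\le1$ and $0\le a<b(1/q-1/2)$. Suppose that*
$$\beta_n=(n+n_0)^{-b},\qquad c_0n^{-a}\le\alpha_n\le1/100\qquad(n\ge1),$$
*where $n_0\ge200^{1/b}$ and $c_0>0$. Then there are a uniformly convex and $q$-uniformly smooth Banach space $E$, an $m$-accretive operator $B$ with $0\in B0$, and initial points $x_0=x_1\in E$ such that the sequence (1), with $A=0$, $f=0$, $r_n=1$ and $\delta_n=0$, is unbounded.*

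The space will be a sum of finite-dimensional blocks. In each block, a slowly rotating point of the plane pulls a family of auxiliary coordinates and releases each of them at a threshold. Inertia makes a released coordinate overshoot, and the overshoot pushes the rotating point outward.

**Proof.** Let $s=q/(q-1)$ and $\vartheta=b(1/q-1/2)-a>0$. Choose $p\ge2$ with $5/p\le\vartheta/2$, and let $p'=p/(p-1)$. For each sufficiently large integer $N$, put
$$\omega=N^{-b/2},\qquad\theta=\omega^{2/s},\qquad\kappa=3\omega^2,\qquad\varepsilon=N^{-5/p},\qquad M=N^4.$$
We identify $\mathbb C$ with the real Euclidean plane.

*Step 1. The block operator.* For $1\le l\le M$ and $\xi\in\mathbb R$, define thresholds and intervals by
$$c_l=-N(1+N^{-2})^{1-l},\qquad I_l(\xi)=\big[\min\{\varepsilon(\xi-c_l),0\},\ \varepsilon(\xi-c_l)\big].$$
Let $\pi_l(\xi,\cdot)$ be the projection of $\mathbb R$ onto $I_l(\xi)$. For $g\in\mathbb R^M$, let $\mu(g)=\max_lg_l^+$. Given $K>0$, define on $\mathbb C\times\mathbb R^M$
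$$B_N(X,g)=\Big((\kappa-\mathrm i\omega)X+\theta\mu(g),\ \big(g_l+K[g_l-\pi_l(\operatorname{Re}X,g_l)]\big)_{l\le M}\Big).$$
This map is continuous and piecewise affine, and $B_N0=0$. Each of its finitely many linear parts has the form
$$L(X,g)=\Big((\kappa-\mathrm i\omega)X+\theta\,u\cdot g,\ \big(g_l+k_l[g_l-\varepsilon v_l\operatorname{Re}X]\big)_{l\le M}\Big),\tag{19}$$
where $u$ is zero or a coordinate vector, $k_l\in\{0,K\}$ and $v_l\in\{0,1\}$.

*Step 2. A norm in which $B_N$ is accretive.* On the dual of $\mathbb C\times\mathbb R^M$, define a norm by
$$\|(\zeta,\lambda)\|_*^s=\max_{e\in\{0,1\}^M}|\zeta+\varepsilon\,e\cdot\lambda|^s+\|\lambda\|_{p'}^s.\tag{20}$$
Let $\|\cdot\|_0$ be the norm whose dual norm is (20). For $L$ as in (19), the flow $\exp(-tL^*)$ is given by
$$\dot\zeta=-(\kappa+\mathrm i\omega)\zeta+\varepsilon\sum_lk_lv_l\lambda_l,\qquad\dot\lambda_l=-(1+k_l)\lambda_l-\theta u_l\operatorname{Re}\zeta.$$

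Let $e$ attain the maximum in (20). Put $D=\varepsilon\,e\cdot\lambda$, $Y=\zeta+D$ and $y=\operatorname{Re}Y$. Since $e$ maximizes $|y|$, we have
$$y(e_l-e_l')\lambda_l\ge0\quad(e_l'\in\{0,1\}),\qquad|\operatorname{Re}\zeta|\le|y|.$$
In particular, $|D|\le2|y|$ and $yD=|y||D|\ge D^2/2$. Differentiate with $e$ fixed. Since $\kappa+\theta\le1/2$ for large $N$, we get
$$\begin{aligned}\operatorname{Re}(\overline Y\dot Y)&\le-\kappa|Y|^2+\kappa yD+\omega|D||Y|+\varepsilon\sum_lk_ly(v_l-e_l)\lambda_l-yD-\varepsilon\theta(u\cdot e)(y^2-yD)\\&\le-\kappa|Y|^2+\omega|D||Y|-D^2/4\\&\le-2\omega^2|Y|^2.\end{aligned}$$
By Hölder's and Young's inequalities, and because $\theta^s=\omega^2$,
$$\frac1s\frac d{dt}\|\lambda\|_{p'}^s\le-\|\lambda\|_{p'}^s+\theta|Y|\|\lambda\|_{p'}^{s-1}\le-\frac1s\|\lambda\|_{p'}^s+\omega^2|Y|^s.$$
These estimates hold for every maximizing $e$. For large $N$ we have $\omega^2\le1/s$, so the right derivative of (20) along the flow is at most $-s\omega^2\|(\zeta,\lambda)\|_*^s$. By duality,
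$$\|\exp(-tL)x\|_0\le\exp(-\omega^2t)\|x\|_0\qquad(t\ge0).\tag{21}$$

To obtain strict convexity, put
$$\|(X,g)\|_\circ^q=|X|^q+\|g\|_p^q,\qquad\|x\|_N^q=\|x\|_0^q+\eta_N\|x\|_\circ^q.$$
Let $E_N$ be the block with the norm $\|\cdot\|_N$. There are finitely many maps $L$. By (21), for each $K$ we can therefore choose $\eta_N\in(0,1/N)$ so small that $\|\exp(-tL)x\|_N$ is nonincreasing in $t$ for all $L$ and $x$.

Then every $L$ is accretive in $E_N$. The norm is smooth, as Step 3 shows, so convex combinations of these maps are accretive too. Now $B_Nx-B_Nx'$ is such a combination applied to $x-x'$. Hence $B_N$ is accretive. Since it is Lipschitz, $I+rB_N$ is onto for small $r$. Thus $B_N$ is $m$-accretive.

*Step 3. The space $E$.* The dual norm of $\|\cdot\|_\circ$ is $(|\zeta|^s+\|\lambda\|_{p'}^s)^{1/s}$. Raising the inequality of Lemma 4(b) to the power $s/2\ge1$, we see that this norm satisfies the second inequality of Lemma 4(a), with a constant depending only on $p$.

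In this norm, the maps $(\zeta,\lambda)\mapsto(\zeta\pm\varepsilon\,e\cdot\lambda,\lambda)$ have operator norm at most $1+\varepsilon M^{1/p}=1+N^{-1/p}$. Apply the inequality after the map for which the maximum in (20) is attained at the midpoint $x$. It follows that $\|\cdot\|_*$ satisfies the same inequality, with a constant at most four times larger.

By duality, $\|\cdot\|_0$ and $\|\cdot\|_\circ$ satisfy the first inequality of Lemma 4(a), with a constant independent of $N$ and $K$. So does $\|\cdot\|_N$. Hence the space
$$E=\Big(\bigoplus_NE_N\Big)_{\ell_q}$$
is $q$-uniformly smooth.

The ratio $\|x\|_N/\|x\|_\circ$ tends to $1$ uniformly in $x\neq0$ as $N\to\infty$. The norms $\|\cdot\|_\circ$ have a common modulus of convexity, since they come from subspaces of $\mathbb C\oplus_q\ell_p$. Thus, at each fixed positive argument, the moduli of convexity of all but finitely many $E_N$ have a common positive lower bound. The remaining blocks are finite-dimensional and strictly convex. By Lemma 4(c), $E$ is uniformly convex.

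Let $B$ act as $B_N$ on the $N$th block, on the domain where the result belongs to $E$. It is accretive. The resolvents of the $B_N$ are nonexpansive and fix $0$, so their product maps $E$ into $E$. Hence $B$ is $m$-accretive. All this holds for any choice of the numbers $K=K_N$.

*Step 4. The orbit in one block.* Start the $N$th block at $x_0=x_1=(1/N,0)$. Write $y_n=(X_n,g_n)$, $\xi_n=\operatorname{Re}X_n$ and $\mu_n=\mu(g_n)$. With the conventions $y_{-1}=y_0=x_0$ and $\beta_{-1}=\beta_0=0$, we have
$$w_n=(W_n,G_n)=P_ny_{n-1}-P_n'y_{n-2},$$
where $P_n=(1+\alpha_n)(1-\beta_{n-1})$ and $P_n'=\alpha_n(1-\beta_{n-2})$. Put $t=2/(2+K)$. The equation $y_n+B_Ny_n=w_n$ reads
$$(1+\kappa-\mathrm i\omega)X_n=W_n-\theta\mu_n,\qquad g_{n,l}=(1-t)\pi_l(\xi_n,G_{n,l}/2)+tG_{n,l}/2.\tag{22}$$
For every $t\in[0,1]$, this is a fixed point equation for $X_n$ with contraction constant at most $\theta\varepsilon$. Any finite part of the orbit therefore depends continuously on $t$.

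We shall prove that, for $t=0$ and large $N$,
$$\max_{n\le2N}|X_n|>N.\tag{23}$$
Then (23) also holds for some finite $K_N$. The initial points of the blocks form an element of $E$, because $\sum N^{-q}<\infty$. Since $x_{n+1}=(1-\beta_n)y_n$, the orbit in $E$ is then unbounded, as required.

From now on $t=0$, so $g_{n,l}\in I_l(\xi_n)$ for all $n\ge-1$. Put
$$\tau_n=\omega+\beta_n,\qquad u_n=\frac{X_n}{X_{n-1}}-1,\qquad m_n=\frac{\mu_n}{|X_{n-1}|},$$
with $\tau_0=\tau_1$ and $u_0=m_0=0$. For large $N$ we have $\tau_n\le1/100$ and $\tau_{n-1}\le1.1\tau_n$. We claim that
$$m_n\le\tau_n,\qquad|u_n|\le4\tau_n.\tag{24}$$
In particular, $X_n$ never vanishes.

If $g_{n-2,l}\ge0$, then $G_{n,l}\le P_n\mu_{n-1}$. Otherwise $g_{n-2,l}=\varepsilon(\xi_{n-2}-c_l)$, so $g_{n-1,l}-g_{n-2,l}\le\varepsilon(\xi_{n-1}-\xi_{n-2})$. Since $g_{n,l}^+\le G_{n,l}^+/2$, both cases give
$$2\mu_n\le P_n\mu_{n-1}+\alpha_n\varepsilon|X_{n-1}-X_{n-2}|.$$
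If (24) holds at $n-1$, then $m_n\le1.05\,\tau_{n-1}/(2\cdot0.96)\le\tau_n$. The first equation of (22) gives
$$(1+\kappa-\mathrm i\omega)u_n=\mathrm i\omega-\kappa+(P_n-P_n'-1)+\frac{P_n'u_{n-1}}{1+u_{n-1}}-\frac{\theta\mu_n}{X_{n-1}}.$$
Since $|P_n-P_n'-1|\le2\beta_n$, we get $|u_n|\le4\tau_n$. This proves (24). The same equation now yields
$$u_n=\mathrm i\omega+\alpha_nu_{n-1}-\theta\mu_n/X_{n-1}+O(\beta_n+\omega^2),\tag{25}$$
with an absolute implied constant.

*Step 5. The inward part of the feedback is negligible.* Put
$$\gamma_n=\frac{\mu_n\xi_{n-1}^-}{|X_{n-1}|^2},\qquad\gamma_n'=\frac{\mu_n\xi_{n-1}^+}{|X_{n-1}|^2},$$
so that $\operatorname{Re}(-\mu_n/X_{n-1})=\gamma_n-\gamma_n'$. We show by induction, starting from $\gamma_0'=0$, that $\gamma_n'\le20\tau_n^2$.

If $\xi_{n-2}<0$, then $\xi_{n-1}^+\le|X_{n-1}-X_{n-2}|\le5\tau_n|X_{n-1}|$, and so $\gamma_n'\le5\tau_n^2$. If $\xi_{n-2}\ge0$, then all $g_{n-2,l}$ are nonnegative, and $2\mu_n\le P_n\mu_{n-1}$. In this case
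$$\gamma_n'\le0.6\,(\gamma_{n-1}'+m_{n-1}|u_{n-1}|)\le0.6\cdot24\,\tau_{n-1}^2\le20\tau_n^2.$$

Take real parts in (25). Since $\gamma_n\ge0$, $\alpha_n\le1/100$ and $\beta_{n-1}\le2\beta_n$, another induction gives
$$\operatorname{Re}u_n\ge\theta\gamma_n-C(\beta_n+\omega^2).$$
Here and below, the positive constants $c$ and $C$ do not depend on $n$ or $N$. Using $\log|1+u|\ge\operatorname{Re}u-|u|^2$ for $|u|\le1/2$, together with $|X_0|=1/N$, we conclude that
$$\log|X_{2N}|\ge\theta\sum_{n=1}^{2N}\gamma_n-CN^{1-b}\log N.\tag{26}$$

*Step 6. The outward part dominates.* Suppose that (23) fails. By (24),
$$N^{-1}4^{-N}\le|X_n|\le N\qquad(n\le2N).$$
For $N\le n\le2N$ we have $\beta_n\le\omega^2$. For large $N$, (24) and (25) then give $|u_n-\mathrm i\omega|\le\omega/10$. So the argument of $X_n$ increases at each step by an amount between $\omega/2$ and $2\omega$. Since $\omega\to0$ and $N\omega\to\infty$, at least $cN$ indices $n\in(N,2N]$ satisfy
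$$\arg X_{n-1}\in[7\pi/6,\,4\pi/3]\pmod{2\pi}.$$

Fix such an $n$, and put $\varrho=|X_{n-1}|$. The real and imaginary parts of $X_{n-1}$ are at most $-\varrho/2$. Therefore
$$\xi_{n-1}-\xi_{n-2}\ge\omega\varrho/3,\qquad\xi_n-\xi_{n-1}\ge\omega\varrho/3.$$
Also $c_1\le\xi_{n-1}\le c_M$, because $|c_M|\le N\exp(-N^2/2)$. Hence some $l$ satisfies
$$\xi_{n-1}\le c_l\le\xi_{n-1}+N^{-2}\varrho.$$
The intervals $I_l(\xi_{n-1})$ and $I_l(\xi_{n-2})$ are single points, so
$$g_{n-1,l}\ge-\varepsilon N^{-2}\varrho,\qquad g_{n-2,l}\le-\varepsilon\omega\varrho/3.$$
Since $\alpha_n\omega\ge c/N$, it follows for large $N$ that
$$G_{n,l}\ge\varepsilon\varrho\,(\alpha_n\omega/6-2N^{-2})\ge\varepsilon\alpha_n\omega\varrho/8.$$
The right endpoint of $I_l(\xi_n)$ is at least $\varepsilon\omega\varrho/4$. By (22), $\mu_n\ge g_{n,l}\ge\varepsilon\alpha_n\omega\varrho/16$, and so $\gamma_n\ge\varepsilon\alpha_n\omega/32$.

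Sum over these indices and use $1/2-1/s=1/q-1/2$. We obtain
$$\theta\sum_{n=1}^{2N}\gamma_n\ge cN^{1-a}\theta\varepsilon\omega=cN^{1-b+\vartheta-5/p}\ge cN^{1-b+\vartheta/2}.$$
By (26), $|X_{2N}|>N$ for large $N$. This contradiction proves (23) and the theorem. $\square$

For power sequences, the two theorems identify the critical exponents.

**Corollary 2.** *Let $\alpha_n=c_0n^{-a}$ and $\beta_n=(n+n_0)^{-b}$, where $a\ge0$, $0<b\le1$, $0<c_0\le1/100$ and $n_0\ge200^{1/b}$. Call this choice admissible for a class of spaces if (1) converges strongly to $z=Q(f(z))$ in every space of the class, for all remaining data allowed by Theorem 1.*

(a) *It is admissible for the uniformly smooth spaces if and only if $a\ge b/2$. The same holds for the uniformly convex and uniformly smooth spaces.*

(b) *For $1<q<2$, it is admissible for the $q$-uniformly smooth spaces if $a>b(1/q-1/2)$. If $a<b(1/q-1/2)$, it is not admissible even for the uniformly convex ones.*

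(c) *It is admissible for the $2$-uniformly smooth spaces whenever $a>0$.*

**Proof.** The positive statements follow from Corollary 1, and the negative statement in (b) follows from Theorem 2. If $a<b/2$, then $a<b(1/q-1/2)$ for some $q>1$ close to $1$, so Theorem 2 also completes (a). $\square$

**Example 1.** The experiment in [5] uses the space $\ell_3$ and $\beta_n=1/(1000n+1)$. This space is $2$-uniformly smooth. For the same $\beta_n$, and with $r_n,\delta_n$ as in Theorem 1, every choice $0\le\alpha_n\le1/\log(n+2)$ gives strong convergence for all $A$, $B$ and $f$ allowed by that theorem. In $\ell_{3/2}$, the corresponding sufficient condition is $\alpha_n=o(n^{-1/6})$. The condition $\alpha_n=o(\beta_n)$ would allow only $\alpha_n=o(1/n)$.

## 5. Conclusions

Under the assumptions of Theorem 1 on the operators, viscosity, relaxation and step sizes, the summability hypothesis of [5] can be replaced by a condition that involves only the parameters and the modulus of smoothness. For power sequences, the critical size of the inertia is $\beta_n^{1/2}$ over all uniformly smooth spaces. It is $\beta_n^{1/q-1/2}$ over all $q$-uniformly smooth spaces with $1<q<2$. Uniform convexity does not change these exponents.

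The sharpness statements concern classes of spaces and the unrelaxed method. A particular space, such as a Hilbert space, may allow more inertia. We have not decided the critical line $a=b(1/q-1/2)$ for $1<q<2$, or whether the logarithmic condition for $q=2$ is optimal. Variable relaxation parameters, which are allowed in [5], are also outside Theorem 1.

## References

1. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Forward-backward splitting methods for accretive operators in Banach spaces. *Abstr. Appl. Anal.* **2012**, *2012*, 109236.
2. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
3. Lorenz, D.A.; Pock, T. An inertial forward-backward algorithm for monotone inclusions. *J. Math. Imaging Vis.* **2015**, *51*, 311–325.
4. Maulén, J.J.; Fierro, I.; Peypouquet, J. Inertial Krasnoselskii-Mann iterations. *arXiv* **2022**, arXiv:2210.03791.
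5. Pan, C.; Wang, Y. Convergence theorems for modified inertial viscosity splitting methods in Banach spaces. *Mathematics* **2019**, *7*, 156.
6. Cholamjiak, P.; Shehu, Y. Inertial forward-backward splitting method in Banach spaces with application to compressed sensing. *Appl. Math.* **2019**, *64*, 409–435.
7. Dechboon, P.; Adamu, A.; Kumam, P. A generalized Halpern-type forward-backward splitting algorithm for solving variational inclusion problems. *AIMS Math.* **2023**, *8*, 11037–11056.
8. Crandall, M.G.; Liggett, T.M. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* **1971**, *93*, 265–298.
9. Kobayashi, Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **1975**, *27*, 640–665.
10. Contreras, A.; Peypouquet, J. Forward-backward approximation of evolution equations in finite and infinite horizon. *arXiv* **2019**, arXiv:1912.06225.
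11. Baillon, J.B.; Bruck, R.E. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*; Dekker: New York, NY, USA, 1996; pp. 51–81.
12. Cominetti, R.; Soto, J.A.; Vaisman, J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* **2014**, *199*, 757–772.
13. Ishii, H.; Lions, P.L. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *J. Differential Equations* **1990**, *83*, 26–78.
14. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
15. Figiel, T. On the moduli of convexity and smoothness. *Studia Math.* **1976**, *56*, 121–155.
16. Xu, H.K. Viscosity approximation methods for nonexpansive mappings. *J. Math. Anal. Appl.* **2004**, *298*, 279–291.
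17. Ball, K.; Carlen, E.A.; Lieb, E.H. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **1994**, *115*, 463–482.
18. Day, M.M. Some more uniformly convex spaces. *Bull. Amer. Math. Soc.* **1941**, *47*, 504–507.
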